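# Sharp Safety-Gap Thresholds for Linear Bandits with Smooth Constraints and Local Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Varma et al. (2023) study stochastic linear bandits in $\mathbb R^d$ with $M$ unknown $\zeta$-smooth safety constraints, each observed only within distance $\delta_f$ of a known safe action. Their $\sqrt T$ regret bound requires an optimal action with safety gap $\Delta>\zeta\delta_f^2$. We determine how far this requirement can be lowered when the feedback sets are disjoint and each contains a fixed-radius ball around its safe action.

Measure $\Delta$, and the gap $\kappa$ of the known safe actions, in units of $\zeta\delta_f^2/2$. Sublinear regret is possible exactly when $\sqrt\kappa+\sqrt\Delta>1$. Within this range, regret $\tilde O(\mathrm{poly}(d)(\sqrt T+M))$ is possible exactly when $\Delta\ge2$ for star-convex feedback sets, exactly when $\Delta\ge1$ for convex ones, and always for balls. For star-convex bodies of revolution we also find the exact exponential rate $E(\kappa,\Delta)$ between the two thresholds. For every $\varepsilon>0$, the minimax regret is at least $c\min\{T,Me^{(E-\varepsilon)d}\}$ and at most $\tilde O(d^{3/2}\sqrt T+Me^{(E+\varepsilon)d})$. The lower bounds need $M\ge2$, a large enough Lipschitz constant and a small enough inner radius, neither depending on $d$.

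## 1. Introduction

In a safe stochastic linear bandit (SLB), an agent maximizes an unknown linear reward and must never play an action that violates an unknown constraint. Varma et al. (2023) introduced a version with local feedback, in which each constraint is enforced and observed on its own set of actions.

**The Safety Gap:** For nonlinear constraints, they estimate a first-order Taylor expansion at each known safe action. The remainder, at most $\zeta\delta_f^2/2$, is paid once to guarantee safety and once to retain the optimal action. This gives the condition $\Delta>\zeta\delta_f^2$, which reads $\Delta>2$ in our units. It looks like an artifact of the method. We show that for star-convex feedback sets it marks exactly where the curse of dimensionality begins.

**Prior Work on Safe Exploration:** For linear constraints, $\sqrt T$ regret with polynomial dependence on $d$ is attainable on star-convex sets (Hutchinson et al., 2023). Pacchiano et al. (2024) give lower bounds polynomial in $d$ and $1/\kappa$. Sridharan & Yoo (2024) give a complexity measure and an impossibility result for general constraint classes. SafeOpt (Sui et al., 2015) competes with the best reachable action. For smooth nonconvex constraints, Usmanova et al. (2022) safely reach a stationary point with polynomially many samples.

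Without safety requirements, smooth global optimization already needs exponentially many queries, by the hidden-bump argument of Nemirovsky & Yudin (1983). To our knowledge, earlier work identifies neither the gap thresholds below nor the base of the exponential.

**Case Study - One Gap, Three Shapes:** Let $\kappa=1$ and $\Delta=1/2$. If the feedback sets are balls, polynomially many rounds of exploration per constraint suffice. If a known linear restriction cuts a cap off the balls, the worst case takes about $1.22^d$ rounds. For star-convex bodies of revolution it takes about $1.25^d$ rounds. Restricting to balls, as Varma et al. do for nonlinear constraints, therefore loses generality.

**Our contributions**

1. We construct star-convex instances in which a barrier surrounds the safe action and has one hidden opening. They force linear regret for about $Me^{Ed}$ rounds (Theorem 3.2).
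2. We give a safe algorithm that matches this exponent on all star-convex bodies of revolution. We also find the exact exponent for convex bodies of revolution when $\kappa\ge1$ (Theorems 3.3 and 4.3).
3. We locate the thresholds in Table 1, including the boundary cases, without assuming symmetry (Theorems 3.1–3.3 and 5.1).

*Table 1.* Minimax regret, with $\Delta_0=(1-\sqrt\kappa)_+^2$. The last two columns describe the term added to $\mathrm{poly}(d)\sqrt T$. The lower bounds hold under the conditions stated at the start of Section 3.

| Work | Feedback sets | Linear regret | $Me^{\Theta(d)}$ | $M\,\mathrm{poly}(d)$ |
|---|---|---|---|---|
| Varma et al. (2023) | Balls | not studied | not studied | $\Delta>2$ |
| This work | Balls | $\Delta\le\Delta_0$ | never | $\Delta>\Delta_0$ |
| This work | Convex | $\Delta\le\Delta_0$ | $\Delta_0<\Delta<1$ | $\Delta\ge1$ |
| This work | Star-convex | $\Delta\le\Delta_0$ | $\Delta_0<\Delta<2$ | $\Delta\ge2$ |

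## 2. Problem Formulation

**Notation.** $B$ is the closed Euclidean unit ball, $e_j$ is a standard basis vector, and $a_+=\max(a,0)$. A function is $\zeta$-smooth if its gradient is $\zeta$-Lipschitz on $\mathbb R^d$. We shift and rescale so that the safety threshold is $0$, $\delta_f=1$ and $\zeta=2$.

**Reward Model.** In round $k$ the agent plays $x_k\in D_0=\Gamma_1\cup\dots\cup\Gamma_M$ and observes $\mu^\top x_k$ plus noise.

**Safety Constraints.** An action $x\in\Gamma_i$ is safe if $f_i(x)\le0$, and has gap $\Delta$ if $f_i(x)\le-\Delta$. Playing it reveals $f_i(x)$ plus noise. The vector $\mu$ and the functions $f_i$ are unknown.

**Regret.** With $x^*$ an optimal safe action, $R_T=\sum_{k\le T}\mu^\top(x^*-x_k)$.

**Assumption 2.1 (Noise and boundedness).** All noise is conditionally $R$-sub-Gaussian, and $0<s\le\|\mu\|\le S$. On $D_0$ we have $\|x\|\le L$ and $|\mu^\top x|\le1$.

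**Assumption 2.2 (Feedback sets).** The $\Gamma_i$ are known, compact and disjoint. Each is star-convex around a known action $x_i^s$, and $x_i^s+rB\subseteq\Gamma_i\subseteq x_i^s+B$ for some $r>0$.

**Assumption 2.3 (Constraints).** Each $f_i$ is 2-smooth, is $S$-Lipschitz on $x_i^s+B$, and satisfies $f_i(x_i^s)\le-\kappa<0$.

**Assumption 2.4 (Safety gap).** Some optimal safe action $x^*$ has gap $\Delta>0$.

We write Star, Conv and Ball for the classes of all such feedback sets, the convex ones, and unit balls centered at $x_i^s$. The subscript "rev" restricts a class to bodies of revolution. These are the sets invariant under all isometries that fix a line through $x_i^s$ pointwise.

The **minimax regret** $\mathcal R(\mathcal G)$ of a class $\mathcal G$ is the infimum of the numbers $\bar R$ with the following property. For every choice of feedback sets from $\mathcal G$, some algorithm plays only safe actions and has $R_T\le\bar R$, with probability at least $1-\delta$ on every instance. The algorithm may know all the constants and the values $f_i(x_i^s)$.

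Throughout, $d\ge5$ and $\delta\le1/4$. Constants may depend on $\kappa,\Delta,R,S,s,r$ and $\varepsilon$, but not on $d,M,T,L$ or $\delta$. The notation $\tilde O$ also hides powers of $\log(dMTL/\delta)$. Inside one feedback set we drop the index $i$ and use the coordinate $z=x-x_i^s$.

**The Rates.** For $t\in(0,1]$ and $\gamma\in[0,1]$, define

$$\Psi(t,\gamma)=(1-t)\Big(1-\frac\kappa t\Big)+\frac{2t(1-\gamma)^2}{1-t\gamma^2},\qquad \Phi(\gamma)=\max_{0<t\le1}\Psi(t,\gamma),$$

with $\Psi(1,1)=0$. The function $\Phi$ is continuous and strictly decreasing from $\Phi(0)=2$ to $\Phi(1)=\Delta_0$ (Lemma D.1). For $\Delta_0<\Delta<2$, let $\gamma_*$ solve $\Phi(\gamma_*)=\Delta$ and put

$$E=\tfrac12\log\frac1{1-\gamma_*^2}.$$

When $\kappa\ge1$, this simplifies to $e^E=(2+\Delta)/\sqrt{8\Delta}$. For $\Delta<1$ we also put

$$E_c=\tfrac12\log\frac{1+\Delta}{2\Delta}.$$

## 3. Lower Bounds

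Each theorem in this section asserts that there are $c,S_0,r_0>0$, depending only on $\kappa,\Delta,\varepsilon$, such that the bound holds whenever

$$S\ge S_0,\qquad r\le r_0,\qquad s\le\tfrac12,\qquad M\ge2,\qquad L\ge3M.$$

The bounds hold even if $\mu$ is known and there is no noise.

**Theorem 3.1 (Linear regret).** *If $\Delta\le\Delta_0$, then $\mathcal R(\mathrm{Ball})\ge cT$.*

**Theorem 3.2 (Star-convex sets).** *If $\Delta_0<\Delta<2$ and $\varepsilon>0$, then*
$$\mathcal R(\mathrm{Star}_{\rm rev})\ge c\min\{T,\;Me^{(E-\varepsilon)d}\}.$$

**Theorem 3.3 (Convex sets).** *If $\Delta<1$ and $\varepsilon>0$, then*
$$\mathcal R(\mathrm{Conv}_{\rm rev})\ge c\min\{T,\;Me^{(E_c-\varepsilon)d}\}.$$

The proofs are in Appendix A. In Theorem 3.2 the feedback set is a funnel whose rim has the highest reward. The two arguments of $\Psi$ have a geometric meaning. A barrier stands at distance $t$ from the safe action, and the opening is invisible from directions whose correlation with it is at most $\gamma$. Smoothness then allows a gap of $\Psi(t,\gamma)$ on the rim behind the opening.

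## 4. Safe-SearchUCB

The algorithm walks along rays, searches halfspaces for safe points, and acts optimistically on the points it finds.

**Evaluation.** Averaging $\max\{1,\lceil2R^2\xi^{-2}\log(4T/\delta)\rceil\}$ plays of one action estimates its constraint value, or its reward, to accuracy $\xi$. There are at most $T$ such estimates, so all are accurate with probability at least $1-\delta/2$. All guarantees for subroutines refer to this event.

**Walking.** Let $z\in\Gamma$, $0<m\le\kappa$ and $J=\lceil4S/m\rceil$. The routine $\mathrm{Walk}(z,m)$ evaluates $f(jz/J)$ to accuracy $m/8$ for $j=0,1,\dots,J$. It *halts* at the first estimate above $-3m/4$. If there is none, it *reaches* $z$. This is a one-dimensional form of the safe-set expansion of Sui et al. (2015).

**Lemma 4.1.** *Every point visited satisfies $f\le-m/4$. If the walk halts at $p$, then $f(p)>-m$ and $p=tz$ with $t\in(0,1]$.*

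**Searching.** A *search routine of cost $C$* receives a halfspace $H$ and plays at most $C$ actions, all safe. It returns a safe point of $\Gamma\cap H$ or "none". It must return a point whenever $\Gamma\cap H$ contains a point with gap $\Delta$.

**Acting Optimistically.** Algorithm 1 turns any search routine into a bandit algorithm. It combines the polyhedral confidence set of Dani et al. (2008) with the rare switching of Abbasi-Yadkori et al. (2011).

> **Algorithm 1: Safe-SearchUCB**
>
> Let $\beta=R\sqrt{d\log(2(1+TL^2)/\delta)}+S$. Repeat the following epoch.
> 1. From the rounds spent in step 3, compute $V=I+\sum x_kx_k^\top$ and the ridge estimate $\hat\mu$.
> 2. For each $i$ and each of the $2d$ vectors $\theta=\hat\mu\pm\sqrt d\,\beta V^{-1/2}e_j$, bisect on $h\in[0,\|\theta\|]$ to precision $1/T$, searching $\Gamma_i$ with $H=\{z:\theta^\top z\ge h\}$. Raise $h$ when a point is found and lower it otherwise. Keep the last point found, or $x_i^s$ if there is none.
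> 3. Among the resulting pairs $(\theta,x)$, take one maximizing $\theta^\top x$. Play $x$ until $\det V$ has more than doubled.

Algorithm 2 is the search routine for bodies of revolution. It follows tangential gradients from many starting directions. Its constants $\gamma_1,m,\varrho_0,\nu,\alpha,K$ and the finite set $\Sigma\subset(0,1]$ are fixed in Appendix B.4. For nonconvex sets, $\Sigma=\{1\}$.

> **Algorithm 2: Orbit-Search** on $H=\{z:\theta^\top z\ge h\}$
> 1. Estimate $\nabla f(0)$ to accuracy $m$. Choose a three-dimensional subspace $U$ containing this estimate, $\theta$ and the axis of $\Gamma$. Let $W=U^\perp$.
> 2. The set $\Gamma\cap H$ is a union of orbits $\{u+\varrho w:w\in W,\|w\|=1\}$, with $u\in U$ and $\varrho\ge0$. Take an $m$-net of the pairs $(u,\varrho)$ that occur.
> 3. Take a smallest set $\mathcal W$ of unit vectors in $W$ such that every unit $v\in W$ has $w^\top v\ge\gamma_1$ for some $w\in\mathcal W$.
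> 4. For each pair in the net with $\varrho<\varrho_0$, walk toward one point of its orbit. For each other pair, call $\mathrm{Expand}(w,K)$ for all $w\in\mathcal W$.
> 5. Return the first target that a walk reaches, or "none".
>
> $\mathrm{Expand}(w,j)$ does nothing if $j=0$. Otherwise it runs $\mathrm{Walk}(u+\sigma\varrho w,m)$ for each $\sigma\in\Sigma$. When a walk halts at $p$, it estimates the projection of $\nabla f(p)$ on $W\cap w^\perp$ by some $\hat n\in W\cap w^\perp$, to accuracy $\nu/2$. It then calls $\mathrm{Expand}\big(\frac{w\pm\alpha\hat n}{\|w\pm\alpha\hat n\|},j-1\big)$ with both signs.

### 4.1. Theoretical guarantees for Safe-SearchUCB

**Lemma 4.2.** *With search routines of cost $C$, Algorithm 1 is safe and has regret $\tilde O(d^{3/2}\sqrt T+Md^2C)$ with probability at least $1-\delta$.*

**Theorem 4.3 (Matching exponents).** *Let $\varepsilon>0$.*

*(a) If $\Delta_0<\Delta<2$, then $\mathcal R(\mathrm{Star}_{\rm rev})=\tilde O(d^{3/2}\sqrt T+Me^{(E+\varepsilon)d})$.*

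*(b) If $\Delta<1\le\kappa$, then $\mathcal R(\mathrm{Conv}_{\rm rev})=\tilde O(d^{3/2}\sqrt T+Me^{(E_c+\varepsilon)d})$.*

The proofs are in Appendix B. The main step is a converse to the construction behind Theorem 3.2. Suppose a walk halts although its direction has correlation above $\gamma_*$ with the safest point of a suitable orbit. Then the tangential gradient at the halting point must reveal more about that point, and a gradient step increases the correlation by a constant. The only exponential cost is finding the first such direction.

## 5. Polynomial Regret and Sets without Symmetry

The following bounds complete Table 1.

**Theorem 5.1 (Regret bounds).**

*(a) If $\Delta>\Delta_0$, then $\mathcal R(\mathrm{Star})=\tilde O(d\sqrt T+Me^{O(d)})$.*

*(b) If $\Delta>\Delta_0$, then $\mathcal R(\mathrm{Ball})=\tilde O(d\sqrt T+M\,\mathrm{poly}(d))$.*

*(c) If $\Delta\ge2$, then $\mathcal R(\mathrm{Star})=\tilde O(d\sqrt T+M\,\mathrm{poly}(d))$.*

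*(d) If $\Delta\ge1$, then $\mathcal R(\mathrm{Conv})=\tilde O(d^{3/2}\sqrt T+M\,\mathrm{poly}(d))$.*

The proof is in Appendix C. Part (c) is the Taylor method of Varma et al., with $2d$ expansion points to cover the case $\Delta=2$. Part (d) convexifies $f$ by adding a quadratic, a standard device in global optimization (Androulakis et al., 1995).

**Limitations.** We do not determine the exact exponent for sets without symmetry, or for convex sets with $\kappa<1$. The polynomial factors are not optimized. The constants $S_0$ and $1/r_0$ grow as $\varepsilon\to0$, so a prescribed small Lipschitz constant may allow better results.

# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D collects auxiliary facts.

## A. Proofs of Section 3 - Lower Bounds

Write $z=(z_1,z')\in\mathbb R\times\mathbb R^{d-1}$ and call $z_1$ the height.

**Lemma A.1 (Hiding).** *Let $\Gamma\subseteq B$ belong to one of our classes $\mathcal G$ and have maximal height $h_1$. Let $0\le h_0<h_1$ and $0\le q<1$. Let $\tilde f$ and $f_v$, where $v$ is a random index, be 2-smooth functions that agree near $0$, with $\tilde f(0)\le-\kappa$. Suppose that:*

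1. *every $z\in\Gamma$ with $\tilde f(z)\le0$ has height at most $h_0$ and satisfies $\mathbb P_v(f_v(z)\ne\tilde f(z))\le q/2$;*
2. *for every $v$, some point of $\Gamma$ at height $h_1$ has $f_v\le-\Delta$.*

*If $S\ge2+\|\nabla\tilde f(0)\|$, $s\le1/2$, $M\ge2$ and $L\ge3M$, then*
$$\mathcal R(\mathcal G)\ge\frac{h_1-h_0}8\min\Big\{T,\frac{M-1}q\Big\}.$$

*Proof.* Let $\mu=e_1/2$ and $h=(h_0+h_1)/2$. For $i<M$, place a copy of $\Gamma$ at $x_i^s=3(i-1)e_2$. Let $\Gamma_M$ be the unit ball centered at $3(M-1)e_2+(h-1)e_1$, with $f_M\equiv-\max(\kappa,\Delta)$.

In the *decoy* instance, every copy of $\Gamma$ carries $\tilde f$. Its optimal action is the top of $\Gamma_M$, at height $h$. In instance $(i,v)$, copy $i$ carries $f_v$ instead, and the optimal height is $h_1$. All these instances satisfy Assumptions 2.1–2.4 and give the agent the same prior information.

Take an algorithm with guarantee $\bar R$. Let $N$ be the largest integer with $N\le T$ and $Nq<M-1$. Then $N\ge\frac12\min\{T,(M-1)/q\}$.

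Run the algorithm on the decoy. Let $\mathcal A_{i,v}$ be the event that its first $N$ actions are safe and that none is a point of copy $i$ where $f_v\ne\tilde f$. Averaging over $v$ and a uniform $i<M$ gives
$$\mathbb E_{i,v}\,\mathbb P(\mathcal A_{i,v})\ge1-\delta-\frac{Nq}{2(M-1)}>\delta.$$

Fix $(i,v)$ with $\mathbb P(\mathcal A_{i,v})>\delta$, and run the algorithm on that instance with the same noise and internal randomness. On $\mathcal A_{i,v}$ the two runs agree for $N$ rounds, so these $N$ actions have height at most $h$.

With positive probability, $\mathcal A_{i,v}$ occurs and the second run is also safe with $R_T\le\bar R$. Safe actions have nonnegative regret. Hence $\bar R\ge N(h_1-h)/2=N(h_1-h_0)/4$. ∎

We also use the following observation. If $\varphi'(0)=0$ and $\varphi'$ is 2-Lipschitz, then $\varphi(\|\cdot\|)$ is 2-smooth. Indeed, its Hessian eigenvalues at radius $\rho$ are $\varphi''(\rho)$ and $\varphi'(\rho)/\rho$ almost everywhere.

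### A.1. Proof of Theorem 3.1

Here $b=\sqrt\kappa<1$. Take $\Gamma=B$, and let
$$\tilde f(z)=(z_1-b)|z_1-b|,\qquad f_v(z)=-(z_1-b)^2.$$
The functions agree on $\{\tilde f\le0\}=\{z_1\le b\}$, and $f_v(e_1)=-\Delta_0\le-\Delta$. Apply Lemma A.1 with $h_0=b$, $h_1=1$ and $q=0$. ∎

### A.2. Proof of Theorem 3.2

**Parameters.** Fix $\gamma\in(0,\gamma_*)$, so that $\Phi(\gamma)>\Delta$. Since $\Psi(t,\gamma)\to-\infty$ as $t\to0$, there is a smallest $t$ with $\Psi(t,\gamma)=\Delta$. It satisfies $t<1$ and $\partial_t\Psi(t,\gamma)\ge0$. Put
$$\ell=\frac{t(1-\gamma)}{1-t\gamma^2}\in(0,t],\qquad b=\frac\kappa t+t-4\ell+\frac{2\ell^2}t.$$
Direct substitution gives
$$-\kappa+bt+t^2-2(t-\ell)^2=0,\tag{1}$$
$$b+2t-4(t-\ell)=\frac{\kappa-t^2+2\ell^2}t=t\,\partial_t\Psi(t,\gamma)\ge0,\tag{2}$$
$$-\kappa+b+1-2(1-\ell\gamma)^2=-(1-t)\Big(1-\frac\kappa t\Big)-4\ell(1-\gamma)+2\ell^2\Big(\frac1t-\gamma^2\Big)=-\Delta.\tag{3}$$

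**The funnel.** Fix $0<\eta<\sqrt\gamma$. For a unit vector $w\in\mathbb R^{d-1}$, let $\bar w=(\eta,\sqrt{1-\eta^2}\,w)$. With $r_0=\min(\ell\gamma,\eta t)$, set
$$\Gamma=r_0B\cup\{\rho\bar w:0\le\rho\le1,\ \|w\|=1\}.$$
This is a star-convex body of revolution with maximal height $h_1=\eta$.

**The decoy.** Define the 2-smooth function
$$\tilde f(z)=-\kappa+\frac b\eta z_1+\|z\|^2-2(\|z\|-\ell)_+^2+2(\|z\|-t)_+^2.$$
On $\rho\ge t$, the function $\rho\mapsto\tilde f(\rho\bar w)$ is a quadratic with second derivative $2$. By (1) and (2), it vanishes at $t$ with nonnegative slope, so it is positive for $\rho>t$. Every $\tilde f$-safe point of $\Gamma$ therefore has norm at most $t$ and height at most $h_0=\eta t$.

**The opening.** For $v$ uniform on the unit sphere of $\mathbb R^{d-1}$, define
$$C_v=\{z\in\ell B:\bar v^\top z\le\ell\gamma\},\qquad f_v(z)=-\kappa+\frac b\eta z_1+\|z\|^2-2\,\mathrm{dist}(z,C_v)^2.$$
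Let $\Pi$ be the projection onto the convex set $C_v$. Then $\nabla f_v(z)=\frac b\eta e_1+2(2\Pi(z)-z)$. The reflection $2\Pi-I$ is nonexpansive, so $f_v$ is 2-smooth. The point of $C_v$ nearest to $\bar v$ is $\ell\gamma\bar v$, and so (3) gives $f_v(\bar v)=-\Delta$.

**Visibility.** Let $\|z\|\le t$. If $\|z\|\le\ell\gamma$ or $\bar v^\top z\le\gamma\|z\|$, then the projection of $z$ onto $\ell B$ lies in $C_v$, and $f_v(z)=\tilde f(z)$. An $\tilde f$-safe point of $\Gamma$ where the functions differ must thus be of the form $\rho\bar w$ with $\bar v^\top\bar w>\gamma$. Equivalently,
$$v^\top w>\gamma':=\frac{\gamma-\eta^2}{1-\eta^2}.$$
By Lemma D.2, this has probability at most $q/2$, where $q=(1-\gamma'^2)^{(d-2)/2}$.

Choose $\gamma$ close to $\gamma_*$ and $\eta$ small, so that $-\frac12\log(1-\gamma'^2)\ge E-\varepsilon$. No choice depends on $d$. Lemma A.1 applies with $S_0=2+|b|/\eta$. ∎

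### A.3. Proof of Theorem 3.3

Fix $\Delta'\in(\Delta,1)$. Choose $\eta>0$ so small that $\eta-\Delta'\rho^2\le-\Delta$, where $\rho=\sqrt{1-\eta^2}$. Let
$$\Gamma=\{z\in B:z_1\le\eta\},\qquad\tilde f(z)=-\kappa+\frac{\kappa+\eta}\eta z_1.$$
We may take $r_0=h_1=\eta$ and $h_0=\eta\kappa/(\kappa+\eta)$.

Put $b=\rho(1+\Delta')$ and $a=\rho\sqrt{2\Delta'(1+\Delta')}<b$. For a uniform unit vector $v\in\mathbb R^{d-1}$, define
$$f_v(z)=\tilde f(z)+\varphi(\|z'-bv\|),\qquad
\varphi(y)=\begin{cases}y^2-a^2/2,&y\le a/2,\\-(a-y)_+^2,&y\ge a/2.\end{cases}$$
This function is 2-smooth and agrees with $\tilde f$ near $0$. At $z=(\eta,\rho v)$, the argument of $\varphi$ is $\rho\Delta'\le a/2$. Hence $f_v(z)=\eta-\Delta'\rho^2\le-\Delta$.

The functions differ only where $\|z'-bv\|<a$. This forces the angle between $z'$ and $v$ below $\arcsin(a/b)$. By Lemma D.2, we may apply Lemma A.1 with
$$q=(a/b)^{d-2}=\Big(\frac{2\Delta'}{1+\Delta'}\Big)^{(d-2)/2}.$$
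Taking $\Delta'$ close to $\Delta$ finishes the proof. ∎

## B. Proofs of Section 4 - Safe-SearchUCB

### B.1. Proof of Lemma 4.1

Star-convexity keeps the walk inside $\Gamma$. The estimate at $0$ is at most $-7m/8$, so the walk does not halt there. Any point where it continues has $f\le-5m/8$. One step changes $f$ by at most $m/4$, so the next point has $f\le-3m/8$. A halting point has $f>-7m/8$. ∎

### B.2. Safe gradient estimates

**Lemma B.1.** *Let $p\in\Gamma$ satisfy $f(p)\le-m/4$. Each of the following can be estimated to Euclidean accuracy $\xi$ in $\tilde O(\mathrm{poly}(d,1/m,1/\xi))$ safe rounds:*

1. *$\nabla f(p)$, if $\|p\|\le r/2$ or $\Gamma$ is convex;*
2. *the projection of $\nabla f(p)$ on $W\cap w^\perp$, if $\Gamma$ is invariant under rotations of a subspace $W$ and $p=u+aw$, where $u\perp W$, $w\in W$ is a unit vector, and $a$ is at least a positive constant.*

*Proof.* Take finite differences with a small step $h$, evaluating $f$ to accuracy $h^2$.

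- If $\|p\|\le r/2$, compare $p$ with $p+he_j$.
- If $\Gamma$ is convex, compare $(1-h)p$ with $(1-h)p+hre_j$.
- In case 2, compare $p$ with $u+\sqrt{a^2-h^2}\,w+hw_j$, where $(w_j)$ is an orthonormal basis of $W\cap w^\perp$.

These points lie in $\Gamma$ within $O(h)$ of $p$. They are safe once $h$ is a small enough multiple of $m$. Smoothness and the Lipschitz bound give error $O(h)$ in each directional derivative. It suffices to take $h$ a small multiple of $\min(1,m,\xi/\sqrt d)$. ∎

### B.3. Proof of Lemma 4.2

All actions played are safe on the event that the evaluations are accurate. Work also on the confidence event of Lemma D.4.

In each epoch, $\mu=\hat\mu+\beta V^{-1/2}y$ with $\|y\|_1\le\sqrt d$. So $\mu$ lies in the convex hull of the $2d$ vectors $\theta$, and one of them has $\theta^\top x^*\ge\mu^\top x^*$. A search never returns "none" when $x^*$ lies in the set searched. The selected pair therefore satisfies $\theta^\top x\ge\mu^\top x^*-1/T$.

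Let $V_k$ be the updated matrix just before a round of step 3. Since $V\preceq V_k$ and $\det V_k\le2\det V$, we have $V_k\preceq2V$. The regret of this round is at most $2$, and also at most
$$(\theta-\mu)^\top x+\frac1T\le\sqrt2(\sqrt d+1)\beta\|x\|_{V_k^{-1}}+\frac1T.$$
By Lemma D.4 and Cauchy–Schwarz, these rounds contribute $\tilde O(d^{3/2}\sqrt T)$ in total.

There are at most $1+d\log_2(1+TL^2)$ epochs. Each makes $\tilde O(Md)$ searches, and each search has regret at most $2C$. ∎

### B.4. Proof of Theorem 4.3

We show that Algorithm 2 is a search routine and bound its cost.

**Step 1: Constants.** Extend $\Psi$ by
$$\Psi_\sigma(t,\gamma)=(1-t)\Big(1-\frac\kappa t\Big)+1-\sigma^2+\frac{2t(\sigma-\gamma)^2}{1-t\gamma^2},$$
so that $\Psi_1=\Psi$. We need $\chi\in(0,1]$ and a finite set $\Sigma\ni1$ such that
$$\text{for each }\gamma\in[\gamma_1,1],\text{ some }\sigma\in\Sigma\text{ has }\sup_t\Psi_\sigma(t,\gamma)\le\Delta-2\chi.\tag{4}$$

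In case (a), take any $\gamma_1\in(\gamma_*,1)$ and $\Sigma=\{1\}$. Then (4) holds because $\Phi$ is strictly decreasing.

In case (b), take any $\gamma_1\in(\gamma_c,1)$, where $\gamma_c^2=(1-\Delta)/(1+\Delta)$. Note that $E_c=-\frac12\log(1-\gamma_c^2)$. Since $\kappa\ge1$, the function $\Psi_\sigma$ increases in $t$. For $\gamma\ge\gamma_1$, the choice $\sigma=2\gamma/(1+\gamma^2)$ gives
$$\Psi_\sigma(1,\gamma)=\frac{1-\gamma^2}{1+\gamma^2}\le\frac{1-\gamma_1^2}{1+\gamma_1^2}<\Delta.$$
With this $\sigma$ fixed, $\Psi_\sigma(1,\cdot)$ is continuous at $\gamma$, including when $\gamma=\sigma=1$. Compactness gives (4). The targets $u+\sigma\varrho w$ lie between $u\pm\varrho w$, so they belong to the convex set $\Gamma\cap H$.

Let $G=S+2$ and $t_0=\kappa/(2S)$. Choose $0<m\le\kappa/2$ with
$$Sm+\frac m{t_0}+\frac{Gm}{4t_0}\le\chi,\tag{5}$$
and set
$$\varrho_0=\frac\chi{2G},\qquad\nu=\frac\chi{1+G},\qquad\alpha=\frac\nu{16G^2},\qquad K=\Big\lceil\frac4{\alpha\nu}\Big\rceil.$$

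A walk that halts at $p=tz$ has $-m<f(p)\le-\kappa+St$, so $t\ge t_0$. In Expand, the $W$-component of $p$ thus has norm at least $t_0\varrho_0\min\Sigma$, and Lemma B.1 applies. All plays are therefore safe, and so is any point returned.

**Step 2: What a halt implies.** Suppose $\Gamma\cap H$ contains a point with gap $\Delta$. Some orbit $(u,\varrho)$ in the net passes within $m$ of it. Let $z^*=u+\varrho v$ minimize $f$ on this orbit, so that $f(z^*)\le-\Delta+Sm$.

The function $g=f+\|\cdot\|^2$ is convex and 4-smooth, and $\|\nabla g\|\le G$ on $B$. Suppose a walk toward $z=u+\sigma\varrho w$ halts at $p=tz$. Let $n,n^*,n_0$ be the projections on $W$ of $\nabla g$ at $p,z^*,0$. The choice of $U$ gives $\|n_0\|\le m$.

We combine two interpolation inequalities, in the manner of performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017). Apply Lemma D.3 at $p$, with $y=z^*$ and weight $t$, and with $y=0$ and weight $1-t$. Since $tz^*-p=t\varrho(v-\sigma w)\in W$, we obtain
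$$tg(z^*)+(1-t)g(0)\ge g(p)+t\varrho\,n^\top(v-\sigma w)+\frac t8\|n^*-n\|^2+\frac{1-t}8\|n_0-n\|^2.$$
We have $g(0)\le-\kappa$ and $g(p)\ge t^2\|z\|^2-m$. Also, $\|z^*\|^2-t\|z\|^2\le1-\sigma^2+(1-t)$. Dividing by $t$ yields
$$\begin{aligned}\Delta\le{}&(1-t)\Big(1-\frac\kappa t\Big)+1-\sigma^2-\varrho\,n^\top(v-\sigma w)\\&-\frac18\|n^*-n\|^2-\frac{1-t}{8t}\|n_0-n\|^2+Sm+\frac m{t_0}.\end{aligned}\tag{6}$$

By (4), the first term on the right is at most $\Delta-2\chi$. For $\sigma=1$, (5) and (6) then give $\Delta\le\Delta-\chi+2G\varrho$. So if $\varrho<\varrho_0$, the single walk on this orbit cannot halt, and a point is returned. From now on assume $\varrho\ge\varrho_0$.

**Step 3: The gradient reveals $v$.** The point $z^*$ also minimizes $g$ on its orbit, so $n^*=\lambda^*v$ with $|\lambda^*|\le G$. Write $n=\lambda w+n_\perp$ with $n_\perp\perp w$. Then $n_\perp$ is the projection of $\nabla f(p)$ that Expand estimates.

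Suppose $\gamma=w^\top v\ge\gamma_1$, and take $\sigma$ from (4). We have
$$\begin{aligned}
n^\top(v-\sigma w)&=\lambda(\gamma-\sigma)+n_\perp^\top v,\\
\|n^*-n\|^2&\ge\lambda^2(1-\gamma^2)-2\lambda^*n_\perp^\top v,\\
\|n_0-n\|^2&\ge\lambda^2-2Gm.
\end{aligned}$$
Substitute these into (6). The terms containing $\lambda$ are
$$\varrho\lambda(\sigma-\gamma)-\frac{\lambda^2}8\Big(\frac1t-\gamma^2\Big)\le\frac{2t(\sigma-\gamma)^2}{1-t\gamma^2}.$$
If $t=\gamma=1$, then (4) forces $\sigma=1$ and these terms vanish. Using (5), we conclude that
$$\Delta\le\Psi_\sigma(t,\gamma)+\Big(\frac{\lambda^*}4-\varrho\Big)n_\perp^\top v+\chi\le\Delta-\chi+(1+G)\,|n_\perp^\top v|.$$
Hence $|n_\perp^\top v|\ge\nu$.

**Step 4: Progress.** It follows that $|\hat n^\top v|\ge\nu/2$. Also $\hat n\perp w$ and $\|\hat n\|\le2G$. One of the two new directions therefore has inner product with $v$ at least
$$\frac{\gamma+\alpha\nu/2}{\sqrt{1+4\alpha^2G^2}}\ge\gamma+\frac{\alpha\nu}2-4\alpha^2G^2=\gamma+\frac{\alpha\nu}4.$$
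Some $w\in\mathcal W$ starts with $w^\top v\ge\gamma_1$. If all walks halted, $K$ such steps would produce a unit vector whose inner product with $v$ exceeds $1$. So some walk reaches its target.

**Step 5: Cost.** The net lies in a four-dimensional unit ball and has constant size. Each initial call of Expand makes a constant number of walks and gradient estimates. By Lemmas B.1 and D.2, for any fixed $\gamma_2\in(\gamma_1,1)$ the cost is
$$\tilde O\big(\mathrm{poly}(d)\,(1-\gamma_2^2)^{-d/2}\big).$$
Take $\gamma_1$ and $\gamma_2$ close to $\gamma_*$ in case (a), and close to $\gamma_c$ in case (b). Apply Lemma 4.2 and absorb the polynomial factors into $e^{\varepsilon d/2}$. ∎

## C. Proofs of Section 5 - Polynomial Regret and Sets without Symmetry

In parts (a)–(c) we construct a compact set of safe actions containing $x^*$ and run OFUL on it (Lemma D.4). Each round of the construction has regret at most $2$. Let $z^*$ denote $x^*$ in local coordinates. Put $r_1=\min(r,\kappa/(2S))$, so that $f\le-\kappa/2$ on $r_1B\subseteq\Gamma$.

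### C.1. Proof of Theorem 5.1(a) and (b)

Convexity of $f+\|\cdot\|^2$ gives
$$f(tz^*)\le t(1-t)-(1-t)\kappa-t\Delta\qquad(0\le t\le1).$$
The right side equals $-\kappa$ at $t=0$ and is at most $t(\Delta_0-\Delta)<0$ for $t>0$. It is therefore at most $-2m$ for some constant $m\in(0,\kappa/2]$.

Let $\xi=m/(4S)$. If $z\in\Gamma$ and $\|z-z^*\|\le\xi$, then $f<-m$ on the segment $[0,z]$, so $\mathrm{Walk}(z,m)$ reaches $z$. Conversely, in any feedback set, all points within $\xi$ of a reached target are safe by Lemma 4.1. It thus suffices to walk toward a list of targets, one of which is within $\xi$ of $x^*$.

For (a), use a $\xi$-net of each $\Gamma_i$, with at most $(1+2/\xi)^d$ points.

For (b), $z^*$ has a safe neighborhood, so it is a local maximizer of the reward on $B$. Hence $z^*=\mu/\|\mu\|$. Estimate $\mu$ to accuracy $s\min(\xi,1)/2$ from rewards at the safe points $0,r_1e_1,\dots,r_1e_d$ of one ball. This takes $\tilde O(\mathrm{poly}(d))$ rounds. The normalized estimate is within $\xi$ of $z^*$, so one target per ball suffices. ∎

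### C.2. Proof of Theorem 5.1(c)

Let
$$a=\min\Big\{\frac{r_1}2,\sqrt{\frac\kappa2},\frac1{2\sqrt d}\Big\},\qquad Y=\{\pm ae_j:j\le d\},\qquad\omega=\frac a{\sqrt d}.$$
Then $1/\omega=O(d)$. For $z\in B$, using a coordinate of largest magnitude gives $y\in Y$ with
$$\|z-y\|^2\le\|z\|^2-2\omega\|z\|+a^2\le1-\omega.\tag{7}$$
The last inequality holds at $\|z\|=0$ and $\|z\|=1$, and hence in between by convexity.

For each $y\in Y$, let $P_y$ be the first-order Taylor polynomial of $f$ at $y$. Then $|f(z)-P_y(z)|\le\|z-y\|^2$. By Lemma B.1, polynomially many safe rounds give an affine $\hat P_y$ with $|\hat P_y-P_y|\le\omega$ on $B$. Keep the points $z\in\Gamma$ such that, for some $y\in Y$,
$$\hat P_y(z)+\|z-y\|^2+\omega\le0.$$
These points are safe. For $z^*$ and the point $y$ from (7), the left side is at most
$$f(z^*)+2\|z^*-y\|^2+2\omega\le2-\Delta\le0.$$
So $z^*$ is kept. ∎

### C.3. Proof of Theorem 5.1(d)

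We give a search routine of polynomial cost, based on the relaxation method of Motzkin & Schoenberg (1954). Let $A=\Gamma\cap H$, and return "none" if $A$ is empty. Take $Y$ and $\omega$ from C.2, and set $m=\frac12\min(\omega,\kappa/2)$ and $G=S+4$.

For each $y\in Y$, let $g=f+\|\cdot-y\|^2$, which is convex. Start at any $z\in A$ and repeat the following $\lfloor16G^2/m^2\rfloor+1$ times.

1. Run $\mathrm{Walk}(z,m)$, and return $z$ if it is reached.
2. If the walk halts at $p$, estimate $n=\nabla g(p)$ by $\hat n$ to accuracy $m/4$.
3. Replace $z$ by the projection of $z-\frac m{2G^2}\hat n$ onto $A$.

If no target is reached, return "none". The routine is safe and has cost $\tilde O(\mathrm{poly}(d))$ by Lemmas 4.1 and B.1.

Suppose $z^\circ\in A$ has gap $\Delta\ge1$, and take its $y$ from (7). Then $g(z^\circ)\le-2m$ and $g(0)\le-2m$. At a halting point $p=tz$ we have $g(p)>-m$. Convexity gives
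$$n^\top(p-z^\circ)\ge m,\qquad n^\top p\ge m.$$
The second inequality implies $n^\top(z-p)\ge0$, so $n^\top(z-z^\circ)\ge m$. Since $\|z-z^\circ\|\le2$, we get $\hat n^\top(z-z^\circ)\ge m/2$.

As $\|\hat n\|\le G$, each update lowers $\|z-z^\circ\|^2$ by at least $m^2/(4G^2)$. This quantity starts at no more than $4$, so the walks cannot all halt. Lemma 4.2 completes the proof. ∎

## D. Helpful Lemmas

**Lemma D.1.** *$\Phi$ is continuous and strictly decreasing, with $\Phi(0)=2$ and $\Phi(1)=\Delta_0$. If $\kappa\ge1$, then $\Phi(\gamma)=2(1-\gamma)/(1+\gamma)$.*

*Proof.* The second term of $\Psi$ lies between $0$ and $2(1-\gamma)/(1+\gamma)$. Thus $\Psi$ is continuous, including at $(1,1)$, and tends to $-\infty$ uniformly in $\gamma$ as $t\to0$. So the maximum is attained and is continuous in $\gamma$.

For $\gamma<1$, the logarithmic derivative of the second term in $\gamma$ is $-\frac2{1-\gamma}+\frac{2t\gamma}{1-t\gamma^2}<0$. This gives strict monotonicity.

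Next, $\Psi(t,0)=1+\kappa+t-\kappa/t$ is largest at $t=1$, and $\Psi(t,1)=1+\kappa-t-\kappa/t$ is largest at $t=\min(1,\sqrt\kappa)$. Finally, for $\kappa\ge1$ both terms of $\Psi$ increase in $t$. ∎

**Lemma D.2 (Spherical caps).** *Let $k\ge2$ and $0<\psi\le\pi/2$. A cap of angular radius $\psi$ on the unit sphere of $\mathbb R^k$ has normalized measure between $\frac1{\pi k}\sin^{k-1}\psi$ and $\frac12\sin^{k-1}\psi$. For fixed $0<\gamma_1<\gamma_2<1$, there are $O(k^2(1-\gamma_2^2)^{-k/2})$ unit vectors such that every unit vector has inner product at least $\gamma_1$ with one of them.*

*Proof.* Put $a=(k-1)/2$ and $x=\sin^2\psi$. With $\mathrm B$ the beta function, the measure equals
$$\frac{x^a}{2\mathrm B(a,1/2)}\int_0^1y^{a-1}(1-xy)^{-1/2}\,dy.$$
The integral lies between $1/a$ and $\mathrm B(a,1/2)$, and $\mathrm B(a,1/2)\le\pi$.

For the second claim, take a $(\gamma_2-\gamma_1)$-net of size $e^{O(k)}$, and draw the stated number of uniform unit vectors. By a union bound, with positive probability every net point has inner product at least $\gamma_2$ with one of them. ∎

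**Lemma D.3** (Nesterov, 2004, Theorem 2.1.5). *If $g$ is convex and 4-smooth on $\mathbb R^d$, then for all $p,y$,*
$$g(y)\ge g(p)+\nabla g(p)^\top(y-p)+\tfrac18\|\nabla g(y)-\nabla g(p)\|^2.$$

**Lemma D.4** (Abbasi-Yadkori et al., 2011, Theorems 2 and 3 and Lemma 11). *Under Assumption 2.1, consider at most $T$ adaptively chosen actions. Let $V_k=I+\sum_{j<k}x_jx_j^\top$, and let $\hat\mu_k$ be the corresponding ridge estimate.*

1. *With probability at least $1-\delta/2$, we have $\|\hat\mu_k-\mu\|_{V_k}\le\beta$ for all $k$, with $\beta$ as in Algorithm 1.*
2. *We always have $\sum_k\min\{1,\|x_k\|^2_{V_k^{-1}}\}\le2d\log(1+TL^2)$.*
3. *On a known compact action set, OFUL has regret $\tilde O(d\sqrt T)$ with probability at least $1-\delta/2$.*
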